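# Guaranteeing consensus among increasingly stubborn voters on strongly connected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the concatenated Friedkin–Johnsen model with voting feedback, agents discuss a sequence of issues and grow more stubborn whenever a vote goes against them. We ask whether the vote can be organized so that they nevertheless always agree. For every strongly connected network we construct a voting function, depending on the network, that gives consensus from all initial opinions, provided no agent starts fully stubborn and some agent starts partially stubborn. A single rotating chair rule, which uses memory, does the same on all these networks. For the linear stubbornness update, two costs are unavoidable. On complete graphs with at least three agents, every continuous voting function fails on an open set of initial states. On the complete graph with equal weights, $n$ evenly spaced opinions and a fixed, sufficiently high initial stubbornness, the least number of issues in which any rule can halve the spread of opinions is a tower of exponentials of height $\Theta(n)$.

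## I. Introduction

A group that negotiates repeatedly must often take decisions before its members agree, and those decisions affect their willingness to compromise later. The decision procedure is therefore part of the opinion dynamics. It is also a part that the group can choose.

The Friedkin–Johnsen (FJ) model [1] describes one discussion among agents attached to their initial opinions. In its concatenated form, each discussion starts where the previous one ended. Conditions for consensus are known when stubbornness is constant [2] or follows a given sequence [3], and the model has been applied to climate negotiations [4].

Ohlin, Bencherki and Tegling [5] let stubbornness grow, with gain $c$, in proportion to an agent's distance from the median vote [6]. On the complete graph with equal weights they give the sufficient condition $c\,d(0)+\theta_{\max}<1$ for consensus, where $d(0)$ is the initial spread and $\theta_{\max}$ the largest initial stubbornness. Their simulations show that disagreement can persist when it is violated, and they leave general graphs and other voting models open. Wang et al. [7] treat strongly connected networks in a related model, where an agent is fully stubborn only while its distance from the median exceeds a threshold. They prove convergence, and obtain consensus when the threshold is at least $d(0)/2$. Both consensus results restrict the initial state.

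In this paper we show that a suitable voting rule removes such restrictions from the model of [5]. Under its standing assumptions (Assumptions 1–2 below), we prove the following.

- Every network has a memoryless voting function that guarantees consensus (Theorem III.1). One rule with memory works for all networks (Theorem III.2). Both results allow nonlinear stubbornness updates.
- With the linear update, no continuous voting function guarantees consensus on a complete graph with $n\ge3$ (Theorem IV.1).
- With the linear update, evenly spaced opinions and sufficiently high initial stubbornness, every rule needs a tower of height $\Omega(n)$ to halve the spread (Theorem V.1). On the complete graph with equal weights, the required stubbornness is independent of $n$ and the order of the height is attained (Corollary V.1).

In work on steering opinions such as [8], the controller changes the network. Here it acts only through the vote, and it can never make an agent less stubborn. The gap between continuous and discontinuous feedback is familiar from nonlinear control [9], and our first construction borrows the idea of ordered patches with transversal boundaries from Ancona and Bressan [10]. The second imitates asynchronous relaxation [11], and gives a form of agenda control reminiscent of McKelvey [12]. Convergence times of tower type were found for flocking by Chazelle [13].

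### A. Notation

We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the maximum norm and $r_+=\max(r,0)$. Vector inequalities are entrywise. The $j$-fold iterated exponential is $\exp^{[j]}$, and $\mathrm{tw}(j)=\exp^{[j]}(1)$.

The graph $\mathcal G(W)$ of a row-stochastic matrix $W$ has node set $\mathcal V=\{1,\dots,n\}$ and an edge from $i$ to $j$ when $w_{ij}>0$. For the Markov chain with transition matrix $W$, let $\tau_{\mathcal A}\ge0$ be the hitting time of $\mathcal A\subseteq\mathcal V$, and let $p_N(\mathcal A)=\max_i\mathbb P_i(\tau_{\mathcal A}>N)$.

## II. Problem setup

### A. The Friedkin–Johnsen model over issue sequences

There are $n\ge2$ agents and issues $s=0,1,\dots$. Agent $i$ has stubbornness $\theta_i(s)$ and *susceptibility* $\lambda_i(s)=1-\theta_i(s)$. With $\Theta(s)$ and $\Lambda(s)$ the corresponding diagonal matrices, the opinions $y(s,t)\in[0,1]^n$ obey
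$$y(s,t+1)=\Lambda(s)Wy(s,t)+\Theta(s)y(s,0),\qquad y(s+1,0)=y(s,\infty).$$

**Assumption 1.** $\mathcal G(W)$ is strongly connected.

**Assumption 2.** All $\theta_i(0)$ lie in $[0,1)$, and at least one is positive.

Susceptibilities will never increase, so $\Lambda(s)W\le\Lambda(0)W$, and the latter has spectral radius below one. Thus $x(s):=y(s,0)$ satisfies $x(s+1)=V(s)x(s)$, with the stochastic matrix
$$V(s)=(I-\Lambda(s)W)^{-1}\Theta(s)=\sum_{k\ge0}(\Lambda(s)W)^k\Theta(s).$$
Equivalently,
$$x_i(s+1)-x_i(s)=\lambda_i(s)\big([Wx(s+1)]_i-x_i(s)\big).\tag{1}$$
We call (1) the *step from* $s$, and write $F(x)=Wx-x$. From now on all time indices count issues.

### B. Voting-dependent feedback on stubbornness

For $s\ge1$ a vote on $x(s)$ produces an outcome $\mu(s)\in[0,1]$, and
$$\lambda_i(s)=\lambda_i(s-1)\big(1-h(\delta_i(s))\big),\qquad\delta_i(s)=|x_i(s)-\mu(s)|.\tag{2}$$

**Assumption 3.** The map $h:[0,1]\to[0,1]$ is nondecreasing, $h(0)=0$, and $0<h(\delta)<1$ for $0<\delta<1$.

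The *linear update* of [5] is $h(\delta)=c\delta$ with $0<c\le1$. As in [5], a *voting function* is a map $f:[0,1]^n\to[0,1]$, used as $\mu(s)=f(x(s))$. A *voting rule* may also depend on the past. Assumptions 1–3 hold throughout.

### C. Establishing consensus

Let $M(s)=\max_ix_i(s)$, $m(s)=\min_ix_i(s)$ and $d(s)=M(s)-m(s)$.

**Definition 1.** A voting rule *guarantees consensus* on $W$ if $d(s)\to0$ for every $x(0)\in[0,1]^n$ and every $\theta(0)$ allowed by Assumption 2.

Part (b) of the next lemma is our main tool. It says that an agent can travel only a limited distance while it is away from the outcome.

**Lemma II.1.** For any sequence of outcomes:

(a) $M(s)\downarrow M_\infty$, $m(s)\uparrow m_\infty$, and $|x_i(s+1)-x_i(s)|\le\lambda_i(s)$.

(b) For $a\ge1$ and $0<\eta\le1$,
$$\sum_{s\ge a:\ \delta_i(s)\ge\eta}\lambda_i(s)\le\frac{\lambda_i(a-1)-\lambda_i(\infty)}{h(\eta)}.$$
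The largest of these numerators, denoted $\beta(a)$, tends to zero as $a\to\infty$.

(c) $\sigma(a):=\sup_{s\ge a}\|x(s+1)-x(s)\|$ tends to zero.

(d) If $\mu(s)\in[m(s),M(s)]$ for all $s$, then $\lambda_i(s)\ge2^{-\ell s}$ for $s\ge1$, where
$$2^{-\ell}:=\big(1-h(d(1))\big)\min_j\lambda_j(0)>0.$$

*Proof.* Part (a) follows from (1) and the stochasticity of $V(s)$. For (b), sum the inequality $\lambda_i(s)h(\delta_i(s))\le\lambda_i(s-1)-\lambda_i(s)$.

For (c), note that $V(s)$ converges to a stochastic matrix $V_\infty$. Its column $j$ vanishes unless $\theta_j(\infty)>0$, in which case its diagonal entry is positive. All recurrent classes of $V_\infty$ are therefore aperiodic, and $V_\infty^k$ converges. For fixed $k$,
$$x(s+k+1)-x(s+k)=(V_\infty^{k+1}-V_\infty^k)x(s)+o(1).$$
Let $s\to\infty$ and then $k\to\infty$.

For (d), the series for $V(0)$ shows that column $j$ is positive when $\theta_j(0)>0$. Hence $d(1)<1$. Now use $\delta_i(s)\le d(1)$ in (2). ∎

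## III. Voting rules that guarantee consensus

We call agent $k$ the *chair* when the rule sets $\mu(s)=x_k(s)$. The chair keeps its susceptibility, so it eventually yields to any persistent pull from its neighbors. Changing the chair too often can freeze every agent, and both constructions below are designed to prevent this.

### A. The known network: a voting function

**Theorem III.1.** For every strongly connected $W$ there is a voting function $f_W$, with $f_W(x)\in\{x_1,\dots,x_n\}$, that guarantees consensus on $W$ for every $h$ satisfying Assumption 3.

*Proof.* *Step 1: boxes.* Let $p$ be a nonconstant vector. By strong connectivity, some agent $k$ with $p_k=\max_ip_i$ has $F_k(p)<0$. Thus $\mathcal J=\{j:F_j(p)=0\}$ is a proper subset of $\mathcal V$. Put $\phi_j=1+\mathbb E_j\tau_{\mathcal V\setminus\mathcal J}$, so that $\phi_j-[W\phi]_j=1$ for $j\in\mathcal J$. Consider the open box
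$$\mathcal B=\{x:\ |x_j-p_j|<r\phi_j\text{ for all }j\}.$$
If $x\in\overline{\mathcal B}$, $j\in\mathcal J$ and $x_j=p_j+r\phi_j$, then $F_j(x)\le r[W\phi]_j-r\phi_j=-r$. On the opposite face, $F_j(x)\ge r$. The coordinates outside $\mathcal J$ are handled by continuity. For small $r>0$ we obtain:

- (B1) For each $j$, $F_j$ has no zero on the two closed faces of $\mathcal B$ normal to coordinate $j$.
- (B2) On $\overline{\mathcal B}$ we have $F_k(x)<0$ and $x_k>\frac12(\max_ix_i+\min_ix_i)$.

Call $k$ the chair of $\mathcal B$. For $q=0,1,\dots$, cover the compact set of vectors in $[0,1]^n$ with spread in $[2^{-q-1},2^{-q}]$ by finitely many such boxes. List all the boxes in order of increasing $q$. Define $f_W(x)=x_k$, where $k$ is the chair of the first box containing $x$. For constant $x$, put $f_W(x)=x_1$.

Suppose that some trajectory has $M_\infty-m_\infty=6\eta>0$. Only a finite initial part of the list is then used.

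*Step 2: the trajectory converges.* By (B2) and Lemma II.1(b), there is an $a$ such that $\beta(a)/h(\eta)<\eta$ and $\mu(s)\ge m_\infty+2\eta$ for all $s\ge a$. Take an agent with opinion $m(a)\le m_\infty$ at issue $a$. While its opinion is at most $m_\infty+\eta$, it is at least $\eta$ from the outcome, so it travels less than $\eta$ in total. By induction it never exceeds $m_\infty+\eta$, and its susceptibilities are summable.

The set $\mathcal Z=\{i:\sum_s\lambda_i(s)<\infty\}$ is thus nonempty, and its members' opinions converge. For the others we use a maximum principle, as in [7, Theorem 1]. Let $\overline x$ and $\underline x$ be the entrywise upper and lower limits of $x(s)$. For $i\notin\mathcal Z$, equation (1) and $\sum_s\lambda_i(s)=\infty$ give $\overline x_i\le[W\overline x]_i$ and $\underline x_i\ge[W\underline x]_i$.

So $v=\overline x-\underline x\ge0$ vanishes on $\mathcal Z$ and satisfies $v_i\le[Wv]_i$ elsewhere. If its maximum were positive, no edge would leave the set of maximizers, contradicting Assumption 1. Hence $x(s)$ converges to some $x^*$.

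*Step 3: the chair is eventually constant.* We claim that, for each box, membership of $x(s)$ is eventually constant. This is clear unless $x^*$ is on its boundary. In that case, consider any $j$ for which $x^*$ lies on a face normal to coordinate $j$. By (B1), $F_j(x^*)\ne0$. By (1),
$$x_j(s+1)-x_j(s)=\lambda_j(s)\big(F_j(x^*)+o(1)\big),$$
and $\lambda_j(s)>0$ by Lemma II.1(d). So $x_j(s)$ is eventually strictly monotone and stays on one side of $x_j^*$. This proves the claim.

From some issue on, the same box is therefore selected. Its chair $k$ has a constant positive susceptibility, and $F_k(x^*)<0$ by (B2). Equation (1) then gives $x_k(s)\to-\infty$, a contradiction. ∎

### B. The unknown network: a rotating chair

With memory, the rule needs no knowledge of the network.

**Definition 2.** The *rotating chair rule* has a proposal $z\in[0,1]$ and a starting issue $L\ge1$. Outcomes before $L$ are arbitrary points of $[m(s),M(s)]$. From $L$ on, the agents serve terms as chair in the order $1,\dots,n,1,\dots$. A term of agent $k$ that begins at $t$ ends at the first $t'>t$ for which
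$$|x_k(t')-z|\ge|x_k(t'-1)-z|\qquad\text{or}\qquad t'=t+2^{t^2}.\tag{3}$$
We set $\mu(s)=x_k(s)$ for $t\le s<t'$, and the next term begins at $t'$. Successive terms of agents $1,\dots,n$ form a *round*.

Thus the chair stays in office while it is moving toward the proposal, subject to a term limit.

**Theorem III.2.** For every $z$ and $L$, the rotating chair rule guarantees consensus on every strongly connected network, for every $h$ satisfying Assumption 3.

In particular, a group can adopt the rule after any finite period of median voting and still reach consensus. The proof rests on the following lemma. For $a\ge1$ and $0<\eta\le1$, put
$$\gamma=2\eta+2\sigma(a)+\frac{\beta(a)}{h(\eta)},\qquad E=2n\gamma+2^{-a}.$$

**Lemma III.1.** Let $u(s)=(x(s)-z\mathbf 1)_+$.

(a) If a term runs from $t\ge a$ to $t'$, then $u(s')\le u(s)+\gamma\mathbf 1$ for $t\le s\le s'\le t'$.

(b) If $N$ consecutive rounds begin at $a\ge\ell+1$ and end at $a_N$, then for every nonempty $\mathcal A\subseteq\mathcal V$,
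$$\max_iu_i(a_N)\le\max_{j\in\mathcal A}u_j(a)+p_N(\mathcal A)+NE.\tag{4}$$

Both statements also hold for $(z\mathbf 1-x(s))_+$.

*Proof.* By reflection it suffices to treat $u$. Let $k$ be the chair of a term from $t\ge a$ to $t'$.

(a) The distance $|x_k-z|$ decreases on $[t,t'-1]$. On that interval $u_k$ can increase only when $x_k$ crosses $z$ from below, and after such a crossing the distance is at most $\sigma(a)$. Hence
$$u_k(s_2)\le u_k(s_1)+\sigma(a)\qquad(t\le s_1\le s_2<t').$$
For any agent $i$, the steps from issues with $\delta_i\ge\eta$ have total length at most $\beta(a)/h(\eta)$. If $[s,s')$ contains no other issue, we are done. Otherwise let $s_1$ and $s_2$ be its first and last issues with $\delta_i<\eta$. Then
$$u_i(s_2)\le u_k(s_2)+\eta\le u_k(s_1)+\sigma(a)+\eta\le u_i(s_1)+\sigma(a)+2\eta.$$
The step from $s_2$ adds at most $\sigma(a)$. The steps from issues before $s_1$ or after $s_2$ together add at most $\beta(a)/h(\eta)$.

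(b) We first find $s^*\in(t,t']$ with
$$u_k(s^*)\le[Wu(s^*)]_k+2^{-a}.\tag{5}$$
On $[t,t')$ the chair has a constant susceptibility $\lambda_k\ge2^{-\ell t}$. Suppose that $x_k(s)\le[Wx(s+1)]_k+2^{-a}$ for some $s\in[t,t')$. By (1), $x_k(s+1)$ satisfies the same bound, which gives (5) with $s^*=s+1$.

Otherwise $x_k$ falls by more than $2^{-a}\lambda_k$ in every step of the term. Reaching the term limit would require a total fall exceeding $2^{t^2-\ell t-a}\ge1$, which is impossible. So the last step is a fall that does not reduce the distance to $z$. Hence $x_k(t')<z$, and (5) holds with $s^*=t'$.

Now consider a round from $a_j$ to $a_{j+1}$, where $a_0=a$. Every agent chairs once in it. Applying (a) to the whole round, and separately before and after each agent's $s^*$, gives
$$u(a_{j+1})\le u(a_j)+E\mathbf 1,\qquad u(a_{j+1})\le Wu(a_j)+E\mathbf 1.$$
Use the first inequality on $\mathcal A$ and the second outside it. Since $u\le\mathbf 1$, induction on $j$ yields
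$$u_i(a_j)\le\max_{l\in\mathcal A}u_l(a)+\mathbb P_i(\tau_{\mathcal A}>j)+jE.\qquad∎$$

*Proof of Theorem III.2.* All terms are finite, so there are infinitely many rounds. In (4), let $\mathcal A$ consist of one agent with opinion $m(a)$. Then
$$(M_\infty-z)_+\le(m_\infty-z)_++\max_jp_N(\{j\})+NE.$$
Let $a\to\infty$ along the beginnings of rounds, then $\eta\to0$, and finally $N\to\infty$. Lemma II.1 and Assumption 1 give $(M_\infty-z)_+\le(m_\infty-z)_+$. In the same way, $(z-m_\infty)_+\le(z-M_\infty)_+$. Adding these inequalities gives $M_\infty\le m_\infty$. ∎

Among very stubborn agents, whoever makes the proposal also determines what they agree on.

**Corollary III.1.** Use the linear update and $L=1$. Fix $W$, $c$, $x(0)$ and any $z\in[m(0),M(0)]$, and let $\lambda_i(0)=\lambda$ for all $i$. The consensus value tends to $z$ as $\lambda\to0$.

*Proof.* Every entry of $V(0)$ is at least a positive constant times $\lambda^{n-1}$, so $\log_2(1/\lambda)\le\ell=O(\log(1/\lambda))$. Let $a$ be the first beginning of a round at or after $s_0=\lceil\ell\rceil+1$, and take $\eta=\sqrt\lambda$. Since $\sigma$ and $\beta$ never exceed $\lambda$, we have $E=O(\sqrt\lambda)$, and Lemma III.1(a) holds in every term with error $O(\sqrt\lambda)$.

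An agent $j$ with the lowest initial opinion therefore has $u_j(a)\le s_0\lambda+O(\sqrt\lambda)\to0$. By (4), $\limsup_{\lambda\to0}(M_\infty-z)_+\le p_N(\{j\})$ for every $N$. Let $N\to\infty$, and argue symmetrically below $z$. ∎

## IV. Continuous voting functions

The median, the mean, all quantiles, dictatorships and Moulin's generalized medians [14] are continuous. None of them can replace $f_W$ on a complete graph.

**Theorem IV.1.** Let $n\ge3$ and $w_{ij}>0$ for all $i\ne j$, and use the linear update. For every continuous voting function $f$ there is a nonempty open set of initial states $(x(0),\theta(0))$ from which $\lim_sd(s)>0$.

*Proof.* Suppose first that some $p\in(0,1)^n$ with distinct entries satisfies one of the following:

- (i) $f(p)\ne p_i$ for all $i$;
- (ii) $f(p)=p_k$ and $F_k(p)=0$ for some $k$.

Choose $r,\eta>0$ so that the ball $\|x-p\|\le2r$ lies in $(0,1)^n$ and contains no constant vector, and so that $|x_i-f(x)|\ge\eta$ on it for all $i$, except for $k$ in case (ii). Start with $\|x(0)-p\|<r$ and $\max_i\lambda_i(0)(1+1/(c\eta))<r$.

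If $x(0),\dots,x(s)$ lie in the ball, Lemma II.1 shows that each nonexceptional agent has moved less than $r$ by issue $s+1$. In case (ii), equation (1) expresses $x_k(s+1)-p_k$ as a convex combination of $x_k(s)-p_k$ and the numbers $x_j(s+1)-p_j$ with $j\ne k$. The trajectory thus stays in the ball forever.

Now suppose there is no such $p$. Call the vectors in $(0,1)^n$ with a given strict ordering a *chamber*. Since (i) never holds and chambers are connected, $f$ equals one coordinate $x_k$ on each chamber.

If $k$ were neither highest nor lowest there, $F_k$ would take both signs on the chamber. To see this, place either all the higher or all the lower opinions very close to $x_k$. Then (ii) would hold somewhere. So $f$ is the maximum or the minimum on each chamber.

As $n\ge3$, two chambers that differ by swapping adjacent ranks share a nonconstant boundary point. Continuity forces the same choice on both. Hence $f\equiv\max$ or $f\equiv\min$. These two functions are treated in the Appendix. ∎

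## V. The number of issues required

The term limit in (3) permits extremely slow convergence. We now show that delays of this kind are unavoidable. This section uses the linear update.

### A. A lower bound for all voting rules

**Theorem V.1.** Let $0<\rho\le c/500$ and
$$x_i(0)=\frac14+\frac{i-1}{2(n-1)},\qquad\theta_i(0)=1-\rho^3.\tag{6}$$
Assume either that $W=\frac1n\mathbf 1\mathbf 1^\top$, or that $W$ is any strongly connected network and $\rho^2\le1/(16n)$. Then, for every sequence of outcomes in $[0,1]$,
$$d(s)>\tfrac12d(0)\qquad\text{for all }s\le\mathrm{tw}\big(\lfloor(n-1)/3\rfloor\big).$$

*Proof.* Define the *activation time* $T_i$ as the first $s\ge1$ with $\lambda_i(s)>s^{-3}$, or $\infty$ if there is none. Then $\rho T_i>1$. For $s<T_i$ we have $\lambda_i(s)\le\psi(s):=\min(\rho^3,s^{-3})$. Comparison with integrals gives
$$\sum_{s\ge0}\psi(s)\le2\rho^2,\qquad\sum_{s\ge1}s\psi(s)\le\sum_{s\ge1}\min(\rho^2,s^{-2})\le2\rho.\tag{7}$$
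In particular, agent $i$ moves at most $2\rho^2$ up to issue $T_i$.

*Step 1: agents stay apart until activation.* Fix $i\ne j$ and let $D(s)=x_i(s)-x_j(s)$. We claim that
$$|D(s)|\ge\tfrac12|D(0)|=\frac{|i-j|}{4(n-1)}\qquad\text{for }s\le\min(T_i,T_j).\tag{8}$$
If $\rho^2\le1/(16n)$, this follows from $|D(s)-D(0)|\le4\rho^2$.

If $W=\frac1n\mathbf 1\mathbf 1^\top$, let $\xi$ be the mean of $x(s+1)$. By (1),
$$D(s+1)-D(s)=-\lambda_i(s)D(s)+\big(\lambda_i(s)-\lambda_j(s)\big)\big(\xi-x_j(s)\big).$$
Opinions stay in $[\frac14,\frac34]$, so $|\xi-x_j(s)|\le\frac12$ and all distances to the outcome are at most $\frac34$. Equation (2) then gives
$$|\ln\lambda_i(s)-\ln\lambda_j(s)|\le4s\max_{r\le s}|D(r)|.$$
For $s<\min(T_i,T_j)$ both susceptibilities are at most $\psi(s)$, so
$$|D(s+1)-D(s)|\le(1+2s)\psi(s)\max_{r\le s}|D(r)|.$$
By (7) the coefficients sum to at most $5\rho<\frac13$. Induction gives $|D(s)-D(0)|\le\frac12|D(0)|$, proving (8).

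*Step 2: activating one agent delays the others.* Let $T_i\le T_j<\infty$. Whatever the outcome, $\delta_i(s)+\delta_j(s)\ge|D(s)|$. Since susceptibilities are nonincreasing, (2) and (8) give
$$T_j^{-6}<\lambda_i(T_i)\lambda_j(T_i)\le\rho^6\exp\Big(-\frac{c\,|i-j|\,T_i}{4(n-1)}\Big).$$
Equivalently,
$$|i-j|<\frac{24\rho(n-1)}{c}\cdot\frac{\ln(\rho T_j)}{\rho T_i}.\tag{9}$$

*Step 3: counting.* Assign agent $i$ to level $q\ge0$ if $\mathrm{tw}(q)^2<\rho T_i\le\mathrm{tw}(q+1)^2$. For two agents on level $q$, the last fraction in (9) is at most $2/\mathrm{tw}(q)\le2e^{-q}$. That level therefore contains at most $1+48\rho(n-1)e^{-q}/c$ agents.

Let $J=\lfloor(n-1)/3\rfloor$. Every agent activated by issue $\mathrm{tw}(J)$ has level below $J$. The number of such agents is at most
$$J+77\rho(n-1)/c\le0.49(n-1).$$
Two of the remaining agents have indices at least $0.51(n-1)$ apart. Their distance up to issue $\mathrm{tw}(J)$ is at least $0.255-4\rho^2>\frac14$. ∎

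### B. An upper bound

Let
$$H=\max\{\mathbb E_i\tau_{\mathcal A}:\ i\in\mathcal V,\ |\mathcal A|\ge n/2\}.$$
We precede the rotating chair by a phase that makes all agents very stubborn, which makes the error in (4) small.

**Theorem V.2.** Suppose $\theta_{\min}=\min_i\theta_i(0)>0$. For $0<\varepsilon<1$, put
$$N=\lceil2H\rceil\Big\lceil\log_2\frac4\varepsilon\Big\rceil,\qquad\eta=\frac{\varepsilon}{44nN},\qquad L=\Big\lceil\ell+2+\frac{2}{c\,\theta_{\min}\varepsilon}\ln\frac1{c\eta^2}\Big\rceil.$$
For $s<L$, let the outcome be $M(s)$ when $s$ is odd and $m(s)$ when $s$ is even. From $L$ on, use the rotating chair rule with $z$ a median of $x(L)$. Then
$$d(s)\le\varepsilon\qquad\text{for some }s\le\exp^{[nN]}(3L^2).$$

*Proof.* We may assume $d(L)>\varepsilon$. For odd $s$ with $s+1<L$, equation (1) gives $\delta_i(s+1)\ge\theta_i(s)(x_i(s)-m(s+1))$. Since $\delta_i(s)=M(s)-x_i(s)$,
$$\delta_i(s)+\delta_i(s+1)\ge\theta_i(s)\big(M(s)-m(s+1)\big)\ge\theta_{\min}\varepsilon.$$
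There are at least $(L-2)/2$ such pairs of issues, so $\lambda_i(L-1)\le c\eta^2$ for all $i$. Also $2^{-L}\le\eta$. With $a=L$ we obtain $\gamma\le5\eta$ and $NE\le11nN\eta=\varepsilon/4$.

The set $\mathcal A=\{j:x_j(L)\le z\}$ has at least $n/2$ members. Markov's inequality, applied in blocks of $\lceil2H\rceil$ steps, gives $p_N(\mathcal A)\le\varepsilon/4$. By (4), $M(a_N)\le z+\varepsilon/2$. Symmetrically, $m(a_N)\ge z-\varepsilon/2$.

Finally, a term from $t\ge2$ to $t'$ satisfies $3t'^2\le12\cdot4^{t^2}\le\exp(3t^2)$. There are $nN$ terms between $L$ and $a_N$, which gives the stated bound. ∎

**Corollary V.1.** Fix $c\in(0,1]$ and $0<\rho\le c/500$. For $W=\frac1n\mathbf 1\mathbf 1^\top$ and the initial state (6), let $S_n$ be the least number of issues in which some voting rule halves the spread. For all sufficiently large $n$,
$$\mathrm{tw}\big(\lfloor(n-1)/3\rfloor\big)<S_n\le\mathrm{tw}(17n).$$

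*Proof.* The lower bound is Theorem V.1. For the upper bound take $\varepsilon=\frac14$. Here $H\le2$, so $N\le16$. Also $d(1)\le\frac12$, so $\ell$ is bounded and $L=O(\log n)$. Hence $3L^2\le\mathrm{tw}(n)$ for large $n$. ∎

**Example V.1.** Take $n=13$ and $\rho=1/500$ in (6). Without feedback, the complete graph with equal weights has $d(s)=(1-\rho^3)^sd(0)$, and the spread halves in fewer than $10^8$ issues. With $c=1$, the rotating chair still gives consensus. However, no rule on any strongly connected network halves the spread within $\mathrm{tw}(4)>10^{10^6}$ issues.

## VI. Conclusion and future work

Under Assumptions 1–3, permanent disagreement among increasingly stubborn voters can always be avoided by the choice of voting rule. With the linear update on complete graphs with at least three agents, this requires giving up continuous voting functions. For equal weights and the initial state (6), even the best rule needs a tower of height $\Theta(n)$ to halve the spread.

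Several questions remain. On general networks our bounds on the height differ by a factor of order $H$, and the lower bound needs an initial stubbornness that tends to one with $n$. Our rules also use the agents' labels and assume sincere ballots. It would be useful to know which guarantees survive when agents vote strategically.

## Appendix

### A. Completion of the proof of Theorem IV.1

By reflection it suffices to treat $f\equiv\max$. We arrange for two agents to overtake each other in ever shorter moves.

Let $\omega=\min_{i\ne j}w_{ij}$ and $\nu=\omega/2$. Let $\mathcal Q$ be the region where $x_1,x_2\ge1-\omega/4$ and $x_j\le\omega/4$ for $j\ge3$. Start with $x_1,x_2>1-\omega/8$, all other opinions below $\omega/8$, and all susceptibilities small and below $1/100$.

Suppose $x(0),\dots,x(s)\in\mathcal Q$. Each agent $j\ge3$ has been at least $\frac12$ from every outcome, so it has moved at most $\lambda_j(0)(1+2/c)<\omega/8$ by issue $s+1$. Thus $[Wx(s+1)]_i\le1-3\omega/4$ for $i=1,2$, and
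$$\nu\lambda_i(s)\le x_i(s)-x_i(s+1)\le\lambda_i(s),\qquad i=1,2.\tag{10}$$
It suffices to show that $\min(x_1,x_2)$ falls by less than $\omega/8$ while (10) holds, since the trajectory then never leaves $\mathcal Q$. All estimates below are made up to a hypothetical first exit.

Put $\kappa=\nu^2/1024$. Fix $R\ge4/\nu$ such that $ve^{-\kappa v}\le1/(2R)$ for all $v\ge R$. For $\{i,j\}=\{1,2\}$, write $G=x_j-x_i$. Consider a *stage* that starts at an issue $t$ with
$$A:=\lambda_i(t),\qquad B:=\lambda_j(t)\le A/R,\qquad0\le G(t)\le2A,\tag{11}$$
and ends at the first $t'>t$ with $G(t')<0$. For $t<s<t'$ the outcome is $x_j(s)$, so
$$\lambda_j(s)=B,\qquad\lambda_i(s)=\lambda_i(s-1)\big(1-cG(s)\big).$$

*The gap opens.* Let $K=\lfloor1/(2\sqrt{cA})\rfloor\ge5$. By (10), $G(t+k)\le(k+2)A$, and
$$c\sum_{k=1}^K(k+2)A\le cAK^2\le\tfrac14.$$
By induction, through issue $t+K$ we have $\lambda_i\ge A/2$, and $G$ grows by at least $\nu A/2-B\ge\nu A/4$ per step. Hence $G(t+K)\ge2Z$, where
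$$Z:=\frac{\nu AK}{8},\qquad\frac{\nu}{32}\sqrt{A/c}\le Z\le\frac{\nu}{16}\sqrt{A/c}.$$
In these $K$ steps agent $i$ travels at most $KA$.

*Agent $i$ freezes.* Let $t_1$ be the first issue after $t+K$ with $G<Z$. By Lemma II.1(b), agent $i$ travels at most $A/(cZ)$ between $t+K$ and $t_1$. Since $G$ falls by at most $B$ per step, $t_1-t-K\ge Z/B$. Therefore
$$\lambda_i(t_1-1)\le Ae^{-cZ^2/B}\le Ae^{-\kappa A/B}\le\frac{B}{2R}.\tag{12}$$

*The gap closes.* Between $t_1$ and $t'$, agent $j$ falls by at least $\nu B$ per step, and agent $i$ by at most $\nu B/8$. The travel of agent $i$ is thus at most the total decrease of $G$, which is at most $Z+B$.

Before $t'$ we have $\min(x_1,x_2)=x_i$, and at $t'$ the two differ by at most $B$. So the minimum falls by at most $C\sqrt A$ during the stage, with $C$ depending only on $\nu$ and $c$. This bound also holds for an unfinished stage.

If the stage ends, then $0<-G(t')\le B$ and $B/2\le\lambda_j(t')\le B$. Together with (12), this gives (11) at $t'$, with the agents exchanged and with a new value of $A$ that is at most $A/R$.

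Finally, impose the open conditions $R\lambda_2(0)<\lambda_1(0)$ and $0<x_2(0)-x_1(0)<2\lambda_1(0)$, so that a stage starts at issue $0$. The total fall of $\min(x_1,x_2)$ is at most
$$\frac{C\sqrt{\lambda_1(0)}}{1-R^{-1/2}},$$
which is below $\omega/8$ when $\lambda_1(0)$ is small. ∎
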